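\documentclass[a4paper,journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\sd}{\Sigma\Delta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\begin{document}

\title{Counting the Bit Sequences of First-Order Sigma-Delta Quantization of Bandlimited Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the sequences of $N$ bits that the 1-bit, greedy, first-order Sigma-Delta ($\sd$) scheme can produce from bandlimited inputs of amplitude less than one, for a fixed initial state and oversampling rate $\lambda$. For all sufficiently large $\lambda$ we find the exact exponential growth rate in $N$, which is the least worst-case bit-rate of a lossless encoding. The answer depends on the arithmetic of the initial state. All irrational states give the same rate, equal to $\pi\log_2\frac{e\lambda}{2\pi\ln\lambda}+o(1)$ bits per Nyquist interval as $\lambda\to\infty$. A rational state gives a rate proportional to $\lambda$ once $\lambda$ is large enough. For the zero state and $\lambda\ge32$, the number of sequences is asymptotic to $2^{\lceil N/2\rceil}$. Decimation needs only about $\log_2\lambda$ bits per Nyquist interval, so in the worst case no lossless encoding of this scheme can match it.
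\end{abstract}

\section{Introduction}

An oversampled analog-to-digital converter describes a signal by a long stream of coarsely quantized values. In 1-bit Sigma-Delta ($\sd$) quantization at oversampling rate $\lambda$, the stream has $\lambda$ bits per Nyquist interval, while the first-order scheme guarantees an error of order only $1/\lambda$ \cite{DD}. The stream must therefore be encoded further if it is to be stored efficiently.

One way to do this is to list the bit sequences that can occur and to store a position in the list. This loses nothing, and it works well for constant inputs, which produce only $O(N^2)$ sequences of length $N$ from a given initial state \cite{HIZ}. Another way is decimation, which keeps only local averages of the bits \cite{Candy}. Daubechies and Saab \cite{DS} pointed out that no counterpart of the $O(N^2)$ count was known for bandlimited inputs. They analyzed decimation instead, and proved that it retains the error $O(1/\lambda)$ with about $\log_2\lambda$ bits per Nyquist interval. This leaves open how many bit sequences there are, and whether the compression achieved in \cite{DS} can be made lossless.

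In this note we answer both questions for the greedy first-order scheme and all sufficiently large $\lambda$, by computing the exact growth rate of the number of sequences. If the initial state is irrational, a logarithmic worst-case bit-rate is possible, but it is asymptotically $\pi$ times that of decimation. If the initial state is rational, lossless encoding reduces the worst-case bit-rate only by a factor that stays bounded as $\lambda$ grows. For the zero state, that factor is two.

\subsection{Preliminaries}

We normalize the Fourier transform so that $f(t)=\frac1{\sqrt{2\pi}}\int\hat f(\omega)e^{i\omega t}d\omega$. As in \cite{DS}, $B_\pi$ is the set of real $f\in L^2(\R)$ such that $\hat f$ is supported in $[-\pi,\pi]$ and $|f(t)|<1$ for all $t$. Such functions tend to zero at infinity, so $\|f\|_\infty<1$. Throughout,
\[
\lambda\ge10,\qquad \sigma:=\pi/\lambda .
\]
A function \emph{of type $\sigma$} is an entire function of exponential type at most $\sigma$. We use three classical facts about such a function $H$ (see \cite{Levin}). If $|H|\le1$ on $\R$, then $|H(z)|\le e^{\sigma|\im z|}$ on $\C$ and $|H'|\le\sigma$ on $\R$ (Bernstein). If $H\in L^2(\R)$, then $\hat H$ is supported in $[-\sigma,\sigma]$ (Paley--Wiener). Finally, since $\sigma<\pi$, if $H$ vanishes at all nonnegative integers then $H\equiv0$ (Carlson).

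\subsection{$\sd$ quantization and prior work}

Fix an initial state $u_0\in(-1,1)$. For $n\ge1$, the 1-bit, greedy, first-order scheme computes
\begin{equation}\label{eq:sd}
q_n=\operatorname{sign}\big(u_{n-1}+f(n/\lambda)\big),\qquad u_n=u_{n-1}+f(n/\lambda)-q_n,
\end{equation}
where $\operatorname{sign}(0)=1$. Put $c:=(1+u_0)/2\in(0,1)$. By induction $u_n\in[-1,1)$, and summing \eqref{eq:sd} gives the familiar formula
\begin{equation}\label{eq:floor}
\sum_{k=1}^n\frac{1+q_k}{2}=\lfloor X_f(n)\rfloor,\qquad X_f(n):=c+\sum_{k=1}^n\frac{1+f(k/\lambda)}2 .
\end{equation}

For constant inputs $X_f$ is linear. The resulting sequences were counted by Hein, Ibraham and Zakhor \cite{HIZ}; see also \cite{GLV,Ayaz}. Thao and Vetterli \cite{TV} bounded the number of quantization cells for periodic bandlimited inputs by a power of the oversampling rate. These counts use that the inputs form a finite-dimensional space. Restricted to an interval, $B_\pi$ is only approximately finite-dimensional, and an arbitrarily small change of input can change the bits. Indeed, a bandlimited function can oscillate arbitrarily fast on an interval where it is very small, a phenomenon known as superoscillation \cite{FK}.

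For bandlimited inputs, the first-order case of the theorem of \cite{DS} says that decimation to a rate $\lambda'>1$ gives a bit-rate $\mathcal R$ and an error $\mathcal D$ with
\begin{equation}\label{eq:DS}
\mathcal R=\lambda'\log_2(2\lambda/\lambda'),\qquad \mathcal D\lesssim 2^{-\mathcal R/\lambda'} .
\end{equation}
Lin \cite{Lin1,Lin2} later developed decimation for finite frames. These encodings discard part of the stream, so they do not bound the number of bit sequences. To our knowledge, the counting problem has remained open.

Our proof builds on several ideas from other areas. Lemma \ref{lem:count} is a lattice version of a counting identity from Lawrence's theory of lopsided sets \cite{Lawrence}. Lemma \ref{lem:rigid} is related to the theorem that an integer-valued stationary process with a spectral gap is periodic \cite{BNS,BSW}, which descends from work of Szeg\H{o} and Helson. As in \cite{BSW}, we get periodicity by finding an atom, but our processes need only take integer values with probability greater than $1/\lambda$. Lemma \ref{lem:cyc} follows the method of Beukers and Smyth \cite{BS}. The potential theory is of the kind used for incomplete polynomials \cite{ST}, and we prescribe zeros by the standard $\bar\partial$ method of H\"ormander and Bombieri \cite{Hor}.

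\section{Main result}

Let $W(N)$ be the number of distinct sequences $(q_1,\dots,q_N)$ generated by \eqref{eq:sd} as $f$ ranges over $B_\pi$, with $\lambda$ and $u_0$ fixed. Up to one bit, $\log_2W(N)$ is the least worst-case length of a lossless encoding of $N$ bits of the stream. These bits span $N/\lambda$ Nyquist intervals.

Let $d\ge2$ be the denominator of $c=(1+u_0)/2$ in lowest terms, with $d=\infty$ if $u_0$ is irrational. For $A>1$ and $\beta>0$, define $w_A(t):=\sqrt{(A-t)/t}$ and
\begin{equation}\label{eq:h}
\Psi(A,\beta):=\frac{\pi A\beta}2+\frac\lambda2\int_0^1\ln\big(1+e^{-\beta w_A(t)}\big)dt,\qquad
h(\lambda):=\inf_{A>1,\ \beta>0}\Psi(A,\beta).
\end{equation}

\begin{theorem}\label{thm:main}
The following hold for the scheme \eqref{eq:sd} with inputs in $B_\pi$.
\begin{enumerate}
\item[(i)] There is an absolute constant $\lambda_0$ such that, for all $\lambda\ge\lambda_0$ and all $u_0\in(-1,1)$,
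\[
\lim_{N\to\infty}\frac\lambda N\log_2W(N)=\max\Big\{\frac{h(\lambda)}{\ln2},\ \frac\lambda d\Big\}.
\]
Moreover,
\begin{equation}\label{eq:asym}
\frac{h(\lambda)}{\ln 2}=\pi\log_2\frac{e\lambda}{2\pi\ln\lambda}+o(1)\qquad(\lambda\to\infty).
\end{equation}
\item[(ii)] Suppose that $d<\infty$, $\lambda\ge10$ and $\lambda>\pi d\log_2\lambda$. Then, as $N\to\infty$,
\[
W(N)\sim\sum_{\substack{0<j<d\\ \gcd(j,d)=1}}2^{k_j(N)},\qquad k_j(N):=\#\{1\le n\le N:\ c+nj/d\in\Z\}.
\]
In particular, $W(N)\sim2^{\lceil N/2\rceil}$ if $u_0=0$ and $\lambda\ge32$.
\end{enumerate}
\end{theorem}

\begin{remark}
The bits that decimation discards do not improve the order of the worst-case error. Choose $a>0$ so that $(c,c+a]$ contains neither $1/2$ nor $1$, and let $H(x)=a\sin^4(\sigma x/4)/(\sigma x/4)^2$. Then $f(t)=2(H(\lambda t)-H(\lambda t-1))$ belongs to $B_\pi$ and has amplitude of order $a/\lambda$. Since $0\le H\le a$, formula \eqref{eq:floor} shows that $f$ produces the same bits as the zero input. Hence every decoder has worst-case error $\mathcal D\gtrsim1/\lambda$.

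By Theorem \ref{thm:main}, for fixed $u_0$ and $\lambda\to\infty$, a lossless encoding with worst-case bit-rate $\mathcal R$ therefore satisfies
\[
\mathcal D\ge2^{-(1/\pi+o(1))\mathcal R}\quad(u_0\notin\Q),\qquad\qquad \mathcal D\gtrsim1/\mathcal R\quad(u_0\in\Q).
\]
In \eqref{eq:DS}, by contrast, the coefficient $1/\lambda'$ can be arbitrarily close to $1$.
\end{remark}

\begin{remark}
One might expect the coefficient $2$ in \eqref{eq:asym}. The curve $X_f$ has one degree of freedom per Nyquist interval, and about $\lambda^2$ lattice points are within its reach there. The coefficient $\pi$ arises because a function of type $\sigma$ that is not small at $0$ can have about $\sigma N=\pi N/\lambda$ zeros in $[0,N]$, provided that they cluster near $N$.
\end{remark}

\begin{remark}
The theorem is a worst-case statement about the exact first-order recursion. It makes no claim about average code lengths for random inputs, or about schemes of higher order. We have not computed $\lambda_0$.
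\end{remark}

\section{Proof of Theorem \ref{thm:main}}

We first show that $W(N)$ counts sets of lattice points on bandlimited curves. We then prove that such points can exceed the Nyquist density only along long stretches where the curve is close to a periodic one. An inequality for zeros bounds the count on these stretches, and a construction shows that the bound is attained. Three auxiliary lemmas are deferred to the Appendix.

\subsection{Bit sequences and lattice points}

Call $X$ a \emph{curve} if it is of type $\sigma$, is real on $\R$, and satisfies $|X'|\le2$ on $\R$. A \emph{hit} of $X$ is an integer $n$ with $X(n)\in\Z$. The sequence $X_f$ in \eqref{eq:floor} extends to the curve
\[
X_f(z)=c+\frac z2+\frac1{2\sqrt{2\pi}}\int_{-\pi}^\pi\hat f(\omega)\frac{e^{i\omega z/\lambda}-1}{1-e^{-i\omega/\lambda}}\,d\omega .
\]
Indeed, $X_f(x)-X_f(x-1)=(1+f(x/\lambda))/2\in(0,1)$. The function $Y=X_f'-1/2$ is bounded on $\R$, and its mean over any unit interval is at most $1/2$ in absolute value. Bernstein's inequality gives $\|Y\|_\infty\le\frac12+\sigma\|Y\|_\infty$, so $|X_f'|\le2$.

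A \emph{trace} is a subset of $\{1,\dots,N\}\times\Z$, possibly empty, that is contained in the graph of $X_f$ for some $f\in B_\pi$.

\begin{lemma}\label{lem:count}
The set $\mathcal C:=\{(X_f(1),\dots,X_f(N)):f\in B_\pi\}$ is open and convex, and $W(N)$ equals the number of traces.
\end{lemma}

\begin{proof}
The set $\mathcal C$ is bounded, and it is an affine image of the convex set $B_\pi$. Evaluations at distinct points are linearly independent on bandlimited functions, and $\|f\|_\infty<1$ for $f\in B_\pi$. Hence $\mathcal C$ is open.

For any bounded open convex $\mathcal C\subset\R^N$, let $a(\mathcal C)$ be the number of open unit lattice cubes that it meets. Let $b(\mathcal C)$ be the number of flats $\{x:x_n=m_n\text{ for }n\in J\}$ that it meets, where $J\subset\{1,\dots,N\}$ and $m_n\in\Z$. By \eqref{eq:floor} and openness, it suffices to show that $a=b$. This is trivial for $N=0$.

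Let $\mathcal C'\subset\R^{N-1}$ be the projection of $\mathcal C$, and let $\mathcal C_m\subset\R^{N-1}$ be its slice at $x_N=m$. Clearly $b(\mathcal C)=b(\mathcal C')+\sum_{m\in\Z} b(\mathcal C_m)$. If an open cube $Q$ meets $\mathcal C'$, the last coordinates of the points of $\mathcal C\cap(Q\times\R)$ form an open interval. The integers in it are those $m$ for which $Q$ meets $\mathcal C_m$, and it meets one more unit interval than it contains integers. Thus $a(\mathcal C)=a(\mathcal C')+\sum_m a(\mathcal C_m)$, and induction finishes the proof.
\end{proof}

\subsection{An inequality for zeros}

For $a<b$, let $\Omega_{a,b}:=\C\setminus((-\infty,a]\cup[b,\infty))$. On this domain define, with principal square roots,
\[
\psi(z):=\sqrt{\frac{b-z}{z-a}},\qquad \kappa(z):=\sqrt{(z-a)(b-z)}=\frac{(b-a)\psi(z)}{1+\psi(z)^2}.
\]
The map $\psi$ is conformal onto the right half-plane. The Green function with pole at $x\in(a,b)$ is therefore
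\[
g(z,x)=\ln\Big|\frac{\psi(z)+\psi(x)}{\psi(z)-\psi(x)}\Big| .
\]
Since $\ln\frac{1+s}{1-s}\ge2s$ on $[0,1)$ and $\re\sqrt v=\sqrt{(|v|+\re v)/2}$, we have
\begin{align}
g(y,x)&\ge2\min\Big\{\frac{\psi(x)}{\psi(y)},\frac{\psi(y)}{\psi(x)}\Big\}\qquad(x,y\in(a,b)),\label{eq:g}\\
|\im z|&\le\re\kappa(z)\le|\im z|+\frac{b-a}2.\label{eq:kappa}
\end{align}
For $A>1$ and $\delta>0$, put $w_{A,\delta}(t):=\sqrt{(A-t)/(t+\delta)}$. This function is positive and decreasing on $[0,1]$.

\begin{lemma}\label{lem:zeros}
Let $H$ be of type $\sigma$, with $|H'|\le4$ on $\R$ and $H(0)\ne0$. Let $S\subset(0,M]$ be a set of zeros of $H$, and let $w=w_{A,\delta}$. Then
\[
\sum_{x\in S}w(x/M)\le\frac{\sigma AM}2+w(0)\Big(1+\frac12\ln^+\frac{4M}{|H(0)|}\Big).
\]
\end{lemma}

\begin{proof}
We may assume that $S$ contains a point $x_1$. The function $H_1(z)=H(z)/(z-x_1)$ is bounded by $4$ on $\R$, and $|H_1(0)|\ge|H(0)|/M$. Take $a=-\delta M$ and $b=AM$. By \eqref{eq:kappa}, $|H_1e^{-\sigma\kappa}|\le4$ on $\Omega_{a,b}$. Dividing by the Blaschke factors of the remaining zeros gives
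\[
\sum_{x\in S\setminus\{x_1\}}g(0,x)\le\sigma\kappa(0)+\ln\frac{4M}{|H(0)|}.
\]
Here $\kappa(0)=AM/w(0)$, and $g(0,x)\ge2w(x/M)/w(0)$ by \eqref{eq:g}. Multiply by $w(0)/2$ and add the term $w(x_1/M)\le w(0)$.
\end{proof}

\subsection{Curves with many hits}

Let $\X$ be the space of curves modulo the addition of integers, with the topology of locally uniform convergence. It is compact and metrizable, by Montel's theorem. The shift $\tau X:=X(\cdot+1)$ is a homeomorphism of $\X$, and $E:=\{X\in\X:X(0)\in\Z\}$ is closed.

Call a curve $G$ \emph{periodic} if it is a periodic point of $\tau$, that is, $G(x+P)=G(x)+m$ for some integers $P\ge1$ and $m$. In that case
\begin{equation}\label{eq:per}
G(x)=mx/P+Q(e^{2\pi ix/P}),\qquad Q(z)=\sum_{|j|\le P/(2\lambda)}a_jz^j .
\end{equation}
The \emph{density} of $G$ is the fraction of the integers that are hits. At a hit, $Q$ takes a rational value at a root of unity. Lemma \ref{lem:cyc} in the Appendix thus shows that
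\begin{equation}\label{eq:five}
\text{a periodic curve that is not a line has density at most }5/\lambda .
\end{equation}
Let $\Per$ be the set of periodic curves of density greater than $1/\lambda$. By \eqref{eq:per}, such a curve is determined by $P$, $m$ and its lattice points in one period. Hence $\Per$ is countable.

\begin{lemma}\label{lem:rigid}
An ergodic $\tau$-invariant probability measure $\nu$ on $\X$ with $\nu(E)>1/\lambda$ is supported on the orbit of a curve in $\Per$.
\end{lemma}

\begin{proof}
Put $\alpha=\nu(E)$. As $A\downarrow1$ and $\delta\downarrow0$, the integral $\int_0^1w_{A,\delta}$ tends to $\pi/2$. Since $\alpha\pi>\sigma$, we can fix $w=w_{A,\delta}$ and $\eta>0$ with
\begin{equation}\label{eq:gap}
\alpha\int_0^1w(t)\,dt-3\eta w(0)>\sigma A/2 .
\end{equation}
Choose $\eps\in(0,1/2)$ so that $\nu\{0<\dist(X(0),\Z)<\eps\}<\eta$. Let $\mathcal Y$ be the set of curves such that, for all integers $M\ge M_0$,
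\begin{itemize}
\item each interval $J\subset[0,M]$ contains at least $\alpha|J|-\eta M$ hits;
\item at most $\eta M$ integers $n\in[0,M]$ satisfy $0<\dist(X(n),\Z)<\eps$.
\end{itemize}
By Birkhoff's theorem, $\nu(\mathcal Y)>0$ if $M_0$ is large. We also take $M_0$ so large that $\eta M>2+\frac12\ln(4M/\eps)$ for $M\ge M_0$.

Let $X,\tilde X\in\mathcal Y$, and suppose that $H=X-\tilde X$ satisfies $|H(n)|<\eps$ for $0\le n\le M_0$. We claim that $H\equiv0$. If $M\ge M_0$ and $|H|<\eps$ at the integers of an interval $J\subset[0,M]$, the two properties above give at least $\alpha|J|-2\eta M$ zeros of $H$ in $J$.

Suppose first that there is a least positive integer $M$ with $|H(M)|\ge\eps$, and put $H_*(x)=H(M-x)$. For $0\le t\le 1$, the number $n(t)$ of distinct zeros of $H_*$ in $(0,tM]$ is at least $(\alpha t-2\eta)M-1$. Summing over these zeros and using \eqref{eq:gap}, we get
\[
\sum_xw(x/M)=w(1)n(1)-\int_0^1n(t)w'(t)\,dt\ge\frac{\sigma AM}2+(\eta M-1)w(0).
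\]
This contradicts Lemma \ref{lem:zeros}. Thus $|H(n)|<\eps$ for all $n\ge0$. If $H\not\equiv0$, choose $x_0\in(-1,0)$ with $H(x_0)\neq0$, and put $H_*(x)=H(x_0+x)$. The same lower bound now holds for every $M\ge M_0$, and it contradicts Lemma \ref{lem:zeros} as $M\to\infty$. This proves the claim.

With the normalization $X(0)\in[0,1)$, the vectors $(X(0),\dots,X(M_0))$ for $X\in\mathcal Y$ are therefore bounded and $\eps$-separated. So $\mathcal Y$ is finite in $\X$, and $\nu$ has an atom. Being invariant and ergodic, $\nu$ is uniform on a periodic orbit, whose density is $\alpha$.
\end{proof}

\subsection{The upper bound}

Put $h^*:=\max\{h(\lambda),\,2\ln(e\lambda)\}$, and note that $h^*>5\ln2$.

\begin{proposition}\label{prop:upper}
For every $\theta>0$ there is a finite set $\mathcal G\subset\Per$ of curves with $G(0)=c$ that has the following property. For large $N$, all but at most $\exp((h^*+4\theta)N/\lambda)$ traces are contained in the graph of a member of $\mathcal G$.
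\end{proposition}

\begin{proof}
Fix $\beta>0$ and $w=w_{A,\delta}$ such that
\begin{equation}\label{eq:choice}
\frac{\pi A\beta}2+\frac\lambda2\int_0^1\ln\big(1+e^{-\beta w(t)}\big)dt<h(\lambda)+\theta .
\end{equation}
Let $\eta\in(0,1/2)$ be small in terms of $\lambda$ and $\theta$. Implied constants in this proof depend only on $\lambda$ and $\theta$.

\emph{Step 1: localization.} The empirical measure of a curve $X$ is $\frac1N\sum_{n=1}^N\delta_{\tau^nX}$. Every weak limit of such measures, as $N\to\infty$, is invariant. For each invariant probability measure $\nu$ we will construct an open neighborhood $\mathcal N$ and a finite set $\mathcal G$. We will then prove the bound, with $3\theta$ in place of $4\theta$, for traces on curves $X_f$ whose empirical measure lies in $\mathcal N$. This suffices. By compactness, finitely many of these neighborhoods cover the invariant measures, and for large $N$ their union contains all empirical measures.

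Fix $\nu$ and put $\rho=\nu(\X\setminus\Per)$. Lemma \ref{lem:rigid} and the ergodic decomposition give $\nu(E\setminus\Per)\le\rho/\lambda$. Choose $\Per_0\subset\Per$, finite in $\X$ and invariant under $\tau$ and the addition of integers, with $\nu(\Per\setminus\Per_0)<\eta$. Let $P$ be a common period of its members, and set $\mathcal G=\{G\in\Per_0:G(0)=c\}$. The set
\[
\Lambda:=\Z\cup(c+\Z)\cup\{G(n):G\in\Per_0,\ n\in\Z\}
\]
is finite modulo $1$. Take $\eps>0$ so small that its points are more than $2\eps$ apart. For an integer $L$, define
\begin{align*}
\mathcal O&:=\{X:\text{ for some }G\in\Per_0,\ |X(n)-G(n)|<\eps\text{ for }0\le n\le L\},\\
\mathcal K&:=\{X:\text{ for some }G\in\Per_0,\ |X(n)-G(n)|\le\eps\text{ for }0\le n\le\eta L\}.
\end{align*}
The set $\mathcal O$ is open and contains $\Per_0$. The set $\mathcal K$ is closed, and by Carlson's theorem it decreases to $\Per_0$ as $\eps\downarrow0$ and $L\uparrow\infty$. Fix $\eps$ so that $\nu(\mathcal K)<1-\rho+\eta$ for all large $L$. Then fix $L\ge P/\eta$, large in terms of all the preceding choices. Let $\mathcal N$ consist of the probability measures $\nu'$ with
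\begin{equation}\label{eq:nbhd}
\nu'(\mathcal K)<1-\rho+2\eta,\qquad\nu'(\X\setminus\mathcal O)<\rho+2\eta,\qquad\nu'(E\setminus\mathcal O)<\rho/\lambda+2\eta .
\end{equation}
The three sets are closed, so $\mathcal N$ is an open neighborhood of $\nu$.

\emph{Step 2: stretches.} Let $X=X_f$ have empirical measure in $\mathcal N$. A \emph{stretch} is a pair $(I,G)$, where $G\in\Per_0$ and $I$ is a maximal interval of integers in $[1,N]$ on which $|X-G|<\eps$, subject to $|I|\ge L$. By the choice of $\eps$, we have $X(n)=G(n)$ at every hit $n\in I$ of $X$.

If $I=\{1,\dots,N\}$ and $G(0)=c$, all traces on $X$ lie on a member of $\mathcal G$, and we discard $X$. In every other case,
\begin{equation}\label{eq:anchor}
|X(n_0)-G(n_0)|\ge\eps\quad\text{for one of the two integers $n_0$ adjacent to }I .
\end{equation}
This follows from maximality unless $I=\{1,\dots,N\}$. In that case it holds with $n_0=0$, since $c$ and $G(0)$ are distinct points of $\Lambda$.

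Two distinct stretches share at most $P$ integers. Indeed, their curves agree at each shared integer, and agreement at $P+1$ consecutive integers forces equality, by \eqref{eq:per}. Hence no stretch contains another, their left endpoints are at least $L/2$ apart, and their number $s$ is at most $2N/L$. In each stretch, all but at most $\eta L$ integers $n$ satisfy $\tau^nX\in\mathcal K$. By \eqref{eq:nbhd},
\begin{equation}\label{eq:total}
\sum_{i=1}^s|I_i|\le(1-\rho+2\eta)N+s\eta L+sP\le(1-\rho+6\eta)N .
\end{equation}
Call $n\in[1,N]$ \emph{free} if it lies in no stretch. A free $n\le N-L$ has $\tau^nX\notin\mathcal O$. For large $N$ there are thus at most $r:=(\rho+3\eta)N$ free integers and at most $k:=(\rho/\lambda+3\eta)N$ free hits.

Write $I_i=[a_i,b_i]$. We record the three monotone sequences $(a_i)$, $(b_i)$, $(\lfloor X(b_i)\rfloor)$, together with the curves $G_i$. Given the sequences, each $G_i$ has at most $3|\Per_0/\Z|$ possible values. Since $L$ is large, the number of records is at most
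\begin{equation}\label{eq:records}
\sum_{s\le2N/L}\binom{N+s}s^3\big(3|\Per_0/\Z|\big)^s\le\exp\big(O(\eta\ln(1/\eta))N\big).
\end{equation}
We fix a record and count the traces compatible with it.

\emph{Step 3: the free integers.} The increments of $X$ on the integers lie in $(0,1)$. Above a run of $j$ free integers following $b_i$, the ordinates of a trace thus belong to $\lfloor X(b_i)\rfloor+\{1,\dots,j\}$. For an initial run the same holds with $b_0=0$. So the abscissas and the ordinates of the free part each form a subset, of size at most $k$, of a known set of size at most $r$. By monotonicity, these two subsets determine the free part. The number of possibilities is at most
\begin{equation}\label{eq:free}
\Big(\sum_{j\le k}\binom{\lfloor r\rfloor}j\Big)^2\le\Big(\lambda^k(1+1/\lambda)^r\Big)^2\le\exp\Big(2\ln(e\lambda)\frac{\rho N}\lambda+O(\eta N)\Big).
\end{equation}

\emph{Step 4: one stretch.} Let $(I,G)$ be a stretch and put $M=|I|$. The part of the trace above $I$ is determined by a set $S\subset I$ of hits of $G$, each of which is a zero of $H=X-G$. We claim that there are at most $\exp((h^*+2\theta)M/\lambda)$ possibilities for $S$.

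If $G$ is not a line, there are at most $2^{5M/\lambda+P}$, by \eqref{eq:five}. If $G$ is a line with integer slope, $H$ is strictly monotone on the integers, so there are at most $M+1$. Both bounds suffice, since $M\ge L$ is large.

Otherwise $G$ is a line whose hits are at least $2$ apart. Take $n_0$ from \eqref{eq:anchor}, which can be done in at most two ways, and put $w_n=w(|n-n_0|/M)$. Lemma \ref{lem:zeros}, applied to $H(n_0\pm x)$, gives
\[
\sum_{n\in S}w_n\le B:=\sigma AM/2+O(\ln(M/\eps)).
\]
The number of sets $S$ satisfying this is at most $e^{\beta B}\prod_n(1+e^{-\beta w_n})$, where $n$ runs over the hits of $G$ in $I$. The function $\ln(1+e^{-\beta w})$ is monotone and at most $\ln2$. The logarithm of this bound is therefore at most
\[
\beta B+\frac M2\int_0^1\ln\big(1+e^{-\beta w(t)}\big)dt+\ln2\le(h(\lambda)+\theta)\frac M\lambda+O(\ln(M/\eps)),
\]
by \eqref{eq:choice}. The claim follows.

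Multiplying the bounds for the stretches by \eqref{eq:records} and \eqref{eq:free}, and using \eqref{eq:total}, we obtain at most
\[
\exp\Big((h^*+2\theta)\frac N\lambda+O(\eta\ln(1/\eta))N\Big)\le\exp\Big((h^*+3\theta)\frac N\lambda\Big)
\]
traces.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
If $\lambda$ exceeds an absolute constant, then for every $u_0\in(-1,1)$,
\[
\liminf_{N\to\infty}\frac\lambda N\ln W(N)\ge h(\lambda).
\]
\end{proposition}

\begin{proof}
We construct many traces on the line $x\mapsto x/2$. Let $\Ent$ be the binary entropy function, with natural logarithms. Lemmas \ref{lem:var} and \ref{lem:U} provide a continuous increasing function $p:(0,1]\to(0,1)$, the measure $d\mu=\frac\lambda2p(t)dt$ on $(0,1]$, and a continuous function $U$ on $\C$, such that
\[
h(\lambda)=\frac\lambda2\int_0^1\Ent(p(t))\,dt,\qquad U(0)=0,\qquad U(z)\le\pi|\im z|,
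\]
and such that $V(z):=U(z)-\int\ln|z-t|\,d\mu(t)$ is subharmonic. Fix $\eta\in(0,1/2)$ and put $T=(1-\eta)N/\lambda$. All limits below are taken as $N\to\infty$.

\emph{Step 1: many sets of zeros.} Call a set $S$ of even integers in $[1,N]$ \emph{regular} if
\[
\big|\#(S\cap[0,x])-T\mu((0,x/N])\big|\le N^{2/3}\qquad(0\le x\le N).
\]
Form a random set by including each even $n$ independently with probability $(1-\eta)p(n/N)$. Its expected counting function is $T\mu((0,x/N])+O(1)$. By Hoeffding's inequality and a union bound, it is regular with probability $1-o(1)$. Its entropy is therefore at most $\ln\#\{\text{regular sets}\}+o(N)$, so
\begin{equation}\label{eq:regular}
\ln\#\{\text{regular sets}\}\ge\frac N2\int_0^1\Ent\big((1-\eta)p(t)\big)dt-o(N).
\end{equation}
Fix a regular $S$. The following estimates are uniform in $S$.

\emph{Step 2: a function vanishing on $S$.} Consider the subharmonic function
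\[
\varphi(z):=TV(z/N)+\sum_{n\in S}\ln\frac{|z-n|}N=:TU(z/N)+D(z).
\]
Here $D(z)$ is the integral of $\ln(|z-x|/N)$ against the difference of the two measures in the definition of regularity. Integration by parts gives $|D(z)|\le3N^{2/3}\ln(N+|z|)$ for $|\im z|\ge1$. The continuous measure has density at most $1/2$, so for $|\im z|<1$,
\[
D(z)\le D(\re z+i)+\frac12\int_\R\ln\frac{|x+i|}{|x|}\,dx=D(\re z+i)+\frac\pi2 .
\]
Hence, on all of $\C$,
\begin{equation}\label{eq:phi}
\varphi(z)\le(1-\eta)\sigma|\im z|+3N^{2/3}\ln(1+|z|/N)+o(N).
\end{equation}
Since $U$ is continuous and $U(0)=0$, we also have $\varphi\ge-o(N)$ on the disc $|z-2i|\le1$.

We use H\"ormander's theorem \cite[Theorem 4.4.2]{Hor}: if $\Phi$ is subharmonic on $\C$ and $\int|\gamma|^2e^{-\Phi}<\infty$, then $\bar\partial v=\gamma$ has a solution with
\[
\int_\C|v|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int_\C|\gamma|^2e^{-\Phi}.
\]
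Fix a smooth function $\chi$, supported in the above disc and equal to $1$ near $2i$. Take $\gamma=\bar\partial\chi$ and $\Phi=2\varphi+2\ln|z-2i|$. The right side is then at most $e^{o(N)}$, and $F_0:=\chi-v$ is entire. The weight $e^{-\Phi}$ is not integrable near $2i$ or near any point of $S$, so $v$ vanishes at these points. Thus $F_0(2i)=1$ and $F_0=0$ on $S$. The mean value inequality on unit discs, together with \eqref{eq:phi}, gives
\[
|F_0(z)|\le e^{o(N)}(1+|z|/N)^{4N^{2/3}}e^{(1-\eta)\sigma|\im z|}.
\]

\emph{Step 3: locating the maximum.} Put $k=\lfloor\eta\sigma N\rfloor$ and
\[
F(z):=F_0(z)\Big(\frac{\sin(z/N)}{z/N}\Big)^k .
\]
This function is of type $\sigma$, and $|F(2i)|\ge1$. For real $y$ we have $|\sin y/y|\le(1+y^2/3)^{-1/2}$, so
\[
|F(Ny)|\le e^{o(N)}(1+|y|)^{4N^{2/3}}(1+y^2/3)^{-k/2}.
\]
For large $N$, then, $F$ is bounded and square integrable on $\R$, and $\sup_{|x|\ge\eta N}|F(x)|\to0$. On the other hand, $\sup_\R|F|\ge e^{-2\sigma}|F(2i)|\ge e^{-2\sigma}$. So $|F|$ attains its maximum over $\R$ at a point $x_*$ with $|x_*|\le\eta N$.

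\emph{Step 4: the input.} Let $n_*$ be an even integer with $|n_*-x_*|\le1$. Let $H$ be the function of type $\sigma$ that equals $\re\big(F(x+n_*)/F(x_*)\big)$ for real $x$. Then $|H|\le1$ on $\R$ and $H(x_*-n_*)=1$, so $H(0)\ge1-\sigma$. Define
\[
f(t):=\frac{2c}{H(0)}\big(H(\lambda t)-H(\lambda t-1)\big).
\]
We have $|f|\le2\sigma/(1-\sigma)<1$, so $f\in B_\pi$. Moreover $X_f(n)=n/2+cH(n)/H(0)$. It follows that
\[
\{(n,n/2):\ n\in(S-n_*)\cap[1,N]\}
\]
is a trace. This trace and $n_*$ determine $S$ outside a set of $|n_*|$ integers. Each trace therefore arises from at most $(2\eta N+3)2^{\eta N+1}$ regular sets. By \eqref{eq:regular} and Lemma \ref{lem:count},
\[
\liminf_{N\to\infty}\frac\lambda N\ln W(N)\ge\frac\lambda2\int_0^1\Ent\big((1-\eta)p(t)\big)dt-\lambda\eta\ln2 .
\]
Now let $\eta\to0$.
\end{proof}

\subsection{Completion of the proof}

For $0<s<1$, the point $(c+sn)_{n=1}^N$ lies in the closure of $\mathcal C$. To see this, use the inputs $(2s-1)\sin(at)/(at)$ with $a\to0$. For $s=1/2$ the point lies in $\mathcal C$ itself. Since $\mathcal C$ is open and convex, it contains these points for all $s\in(0,1)$.

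If $d<\infty$, every set of lattice points above $[1,N]$ on a line $c+jx/d$, with $0<j<d$, is therefore a trace. Distinct such lines have no lattice point in common. Let $W_0(N)$ denote the sum in part (ii) of the theorem. We obtain
\begin{equation}\label{eq:low}
W(N)\ge W_0(N)-d,\qquad 2^{\lfloor N/d\rfloor}\le W_0(N)\le d\,2^{\lceil N/d\rceil}.
\end{equation}

Next we count the traces on a curve $G\in\mathcal G$ from Proposition \ref{prop:upper}. If $G$ is not a line, there are $O(2^{5N/\lambda})$ of them, by \eqref{eq:five}. If $G$ is a line with slope outside $(0,1)$, each has at most one point. In the remaining case, $G$ has slope $j/d'\in(0,1)$ in lowest terms, and passes through $(0,c)$ and through a lattice point. Then $d'c\in\Z$, so $d$ is finite and divides $d'$. The lines with $d'=d$ are those counted by $W_0(N)$, and each of the others carries $O(2^{N/(2d)})$ traces. For every $\theta>0$, it follows that
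\begin{equation}\label{eq:up}
W(N)\le W_0(N)+O\big(2^{N/(2d)}\big)+O\big(e^{(h^*+4\theta)N/\lambda}\big),
\end{equation}
where the first two terms are absent if $d=\infty$.

Lemma \ref{lem:var} gives \eqref{eq:asym}. As $\pi>2$, we have $h^*=h(\lambda)$ for all large $\lambda$. Part (i) now follows from \eqref{eq:low}, \eqref{eq:up} and Proposition \ref{prop:lower}.

For every $\lambda\ge10$ we have $2\ln(e\lambda)<\pi\ln\lambda$, so $h^*<\pi\ln\lambda$ by Lemma \ref{lem:var}. The hypothesis of (ii) thus gives $h^*/\lambda<(\ln2)/d$. For small $\theta$, both error terms in \eqref{eq:up} are then $o(W_0(N))$, which proves (ii). If $u_0=0$, then $d=2$ and $k_1(N)=\lceil N/2\rceil$, and $\lambda>2\pi\log_2\lambda$ holds for $\lambda\ge32$. \qed

\appendix

\begin{lemma}\label{lem:cyc}
Let $Q(z)=\sum_{|j|\le k}a_jz^j$ be nonconstant, with complex coefficients. Then $Q(\zeta)\in\Q$ for at most $10k$ roots of unity $\zeta$.
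\end{lemma}

\begin{proof}
We may assume that $(a_k,a_{-k})\ne(0,0)$. If $Q(z)=Q_1(z^2)$, then passing to $Q_1$ halves both $k$ and the count. So we may also assume that $Q(-z)\not\equiv Q(z)$.

Suppose that there are more than $2k$ such roots. By interpolation, the $a_j$ lie in a cyclotomic field. For $a\ge1$, let $K_a$ be the field generated by all roots of unity of odd order and by $\xi_a=e^{2\pi i/2^a}$. Replacing $Q(z)$ by $Q(\omega z)$, for a root of unity $\omega$, preserves the count and our assumptions. Choose $\omega$ so that the coefficients lie in $K_a$ with $a$ as small as possible. For an automorphism $\gamma$, let $Q^\gamma$ be obtained by applying $\gamma$ to the coefficients.

Let $Q(\zeta)\in\Q$, and let $2^b$ be the largest power of $2$ dividing the order of $\zeta$. If $b>a$, the nontrivial automorphism of $K_b/K_{b-1}$ fixes the coefficients and sends $\zeta$ to $-\zeta$. Hence $Q(-\zeta)=Q(\zeta)$, an equation with at most $2k$ solutions.

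If $b\le a=1$, let $\gamma$ be the automorphism of $K_1$ that squares each root of unity of odd order. Then $\gamma\zeta=\pm\zeta^2$, so $Q^\gamma(\pm\zeta^2)=Q(\zeta)$. Comparing degrees shows that neither of these equations is an identity. Each has at most $4k$ solutions.

If $b\le a$ and $a\ge2$, let $\gamma$ be the nontrivial automorphism of $K_a/K_{a-1}$. Then $\gamma\zeta=\pm\zeta$, so $Q^\gamma(\pm\zeta)=Q(\zeta)$. If one of these equations were an identity, $\gamma$ would fix the coefficients of $Q(z)$ or of $Q(\xi_az)$, contrary to the minimality of $a$. Each therefore has at most $2k$ solutions.

The total is at most $10k$ if $a=1$, and at most $6k$ if $a\ge2$.
\end{proof}

\begin{lemma}\label{lem:var}
For $\lambda\ge10$ we have $h(\lambda)<\pi\ln\lambda$. As $\lambda\to\infty$, \eqref{eq:asym} holds. For large $\lambda$, the infimum in \eqref{eq:h} is attained at a point with $A=2+o(1)$ and $\beta=(1+o(1))\ln\lambda$. At this point put
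\[
w:=w_A,\qquad p:=\frac1{1+e^{\beta w}},\qquad d\mu:=\frac\lambda2p(t)\,dt\quad\text{on }(0,1].
\]
Then
\begin{equation}\label{eq:moments}
\int w\,d\mu=\int\frac{d\mu}w=\frac{\pi A}2,\qquad h(\lambda)=\frac\lambda2\int_0^1\Ent(p(t))\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Write $\ell=\ln\lambda$. Since $w_2(t)\ge2-t$, we have $\Psi(2,\beta)\le\pi\beta+\lambda e^{-\beta}/(2\beta)$. The choice $\beta=\ell-1$ gives $h(\lambda)<\pi\ell$. The choice $\beta=\ln(\lambda/(2\pi\ell))$ gives the upper bound in \eqref{eq:asym}.

Now let $\lambda\to\infty$, and consider any $(A,\beta)$ with $\Psi(A,\beta)\le\pi\ell$. Put $y=\beta\sqrt{A-1}$. The first term of $\Psi$ is
\begin{equation}\label{eq:first}
\pi y\,\frac A{2\sqrt{A-1}}\ge\pi y .
\end{equation}
In particular $y\le\ell$ and $\beta\le2\ell$. For $1-\ell^{-2}\le t\le1$ we then have $\beta w_A(t)\le y+O(1)$. So the second term of $\Psi$ is at least a constant times $\lambda\ell^{-2}e^{-y}$, which forces $y\ge\ell-3\ln\ell-O(1)$. By \eqref{eq:first}, $A=2+o(1)$, and hence $\beta=(1+o(1))\ell$. These estimates are uniform on the sublevel set. That set is thus compact for large $\lambda$, and the infimum is attained at a critical point.

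On the same set, $\beta w_A(1-s/\ell)=y+s+o(1)$, uniformly for bounded $s\ge0$. Hence
\[
\Psi(A,\beta)\ge\pi y+(1-o(1))\frac{\lambda e^{-y}}{2\ell}.
\]
Minimizing over $y$ gives the lower bound in \eqref{eq:asym}.

The equations $\partial_\beta\Psi=0$ and $\partial_A\Psi=0$ read $\int w\,d\mu=\pi A/2$ and $\int(t(A-t))^{-1/2}d\mu=\pi$. Since $w+1/w=A(t(A-t))^{-1/2}$, the first part of \eqref{eq:moments} follows. The second part follows from the identity $\Ent(p)=\beta wp+\ln(1+e^{-\beta w})$.
\end{proof}

\begin{lemma}\label{lem:U}
Let $\lambda$ be large, take $A$ and $\mu$ from Lemma \ref{lem:var}, and let $\psi,\kappa,g$ refer to the domain $\Omega=\Omega_{0,A}$. Define
\[
U(z):=\pi\re\kappa(z)-\int g(z,t)\,d\mu(t)\quad(z\in\Omega),\qquad U(z):=0\quad(z\notin\Omega).
\]
Then $U$ is continuous, $V(z)=U(z)-\int\ln|z-t|\,d\mu(t)$ is subharmonic on $\C$, and $U(z)\le\pi|\im z|$.
\end{lemma}

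\begin{proof}
Comparison with the Green function of $\C\setminus(-\infty,0]$ gives $0\le g(z,t)\le\ln(C/|z-t|)$ for bounded $z$. As $\mu$ has bounded density, continuity follows by uniform integrability.

The function $V$ is continuous on $\C$ and harmonic in $\Omega$. To examine the slits, note that $\psi(t)=w(t)$, so that in the variable $\psi$,
\[
U=\pi A\re\frac\psi{1+\psi^2}-\int\ln\Big|\frac{\psi+w}{\psi-w}\Big|\,d\mu .
\]
The two sides of the open slits correspond to $\psi=iy$ with $y\in\R\setminus\{0,\pm1\}$. The inward normal derivative there is
\[
\frac{\pi A(1+y^2)}{(1-y^2)^2}-\int\frac{2w}{w^2+y^2}\,d\mu .
\]
By the Cauchy--Schwarz inequality, $w/(w^2+y^2)\le(w^{-1}+y^2w)/(1+y^2)^2$. The integral is thus at most $\pi A/(1+y^2)$, by \eqref{eq:moments}, and the derivative is positive. So $U\ge0$ near each point of the open slits, and $U$ satisfies the local sub-mean inequality there. The logarithmic potential of $\mu$ is harmonic near these points. Therefore $V$ is subharmonic on $\C\setminus\{0,A\}$, and by continuity on $\C$.

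We next show that $U(x)\le0$ for $0<x<A$. With $v=w(x)$, this says that
\begin{equation}\label{eq:need}
\int g(x,t)\,d\mu(t)\ge\frac{\pi Av}{1+v^2}.
\end{equation}
The minimum of $w$ on $(0,1]$ is $w(1)=1+o(1)$. Since $\beta=(1+o(1))\ln\lambda$, we have, uniformly for $s\ge6/5$,
\begin{equation}\label{eq:tail}
\int_{w>s}w\,d\mu\le\frac\lambda2se^{-\beta s}=\frac{o(1)}{1+s^2}.
\end{equation}
We use \eqref{eq:g}, \eqref{eq:moments} and \eqref{eq:tail} in three ranges.
\begin{itemize}
\item If $v\le w(1)$, the left side of \eqref{eq:need} is at least $2v\int d\mu/w=\pi Av$.
\item If $w(1)<v<6/5$, then $g(x,t)\ge8/5$ on the set $\{w\le6/5\}$. This set has measure at least $\frac56(\pi A/2-o(1))$, so the left side is at least $\pi A/2$.
\item If $v\ge6/5$, the left side is at least
\[
\frac2v\int_{w\le v}w\,d\mu\ge\frac{\pi A}v\Big(1-\frac1{1+v^2}\Big).
\]
\end{itemize}
Each of these bounds implies \eqref{eq:need}.

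Finally, $U(z)-\pi|\im z|$ is harmonic in each open half-plane, is bounded above by \eqref{eq:kappa}, and is nonpositive on $\R$. By the maximum principle for functions bounded above in a half-plane, it is nonpositive everywhere.
\end{proof}

\end{document}
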